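# A short proof of consistency for the number of species

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the species sampling model in which a random finite number $K$ of independent and identically distributed positive abundances are normalized to give the species frequencies. Bissiri, Ongaro & Walker (2013) proved that the posterior of $K$ is consistent at the true number $k_0$, provided that the prior charges $k_0$ and has a finite $k_0$-th moment, the abundance density is positive near zero or near infinity, and the densities of the frequencies, together with their marginals, are continuous in every dimension. We give a short proof based on Hölder's and Chebyshev's inequalities. Of the continuity conditions, it needs only the one on the joint density for $k_0$ species.

*Some key words:* Bayes factor; Bayesian consistency; Dirichlet distribution; Hölder's inequality; Species sampling model.

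## 1. INTRODUCTION

The subject of this paper is Bayesian inference on the number of species in a population. If there are $k_0<\infty$ species, a large enough sample contains all of them, and the question is whether the posterior eventually dismisses the possibility of further, unseen ones. Bissiri et al. (2013, Theorem 1) showed that it does for frequencies obtained by normalizing independent and identically distributed abundances, under moment, positivity and continuity conditions. Their model belongs to the class of Pitman (1996); see also Ongaro & Cattaneo (2004) and, for mixtures, Argiento & De Iorio (2022).

Related results have a different scope. De Blasi et al. (2013) study consistency of the random probability measure under Gibbs-type priors. Bissiri et al. (2026) obtain consistency for the number of species with symmetric Dirichlet frequencies whose parameter is inversely proportional to that number. For mixtures, Nobile (1994) and Miller (2022) use Doob's theorem, which leaves out an unspecified null set of true parameters. The theorem of Bissiri et al. (2013) holds for every vector of true frequencies, and theirs is the only proof of it known to us.

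That proof compares the model with $k_0$ species to each larger model. It replaces the observed counts by their expectations and applies the multidimensional Laplace method twice, the second time to a conditional density. It then matches the two limits by an integral identity and interchanges limits by Pratt's lemma. We keep its starting point, a series of ratios of mixed moments, and its change of variables, but need none of these later steps. By monotonicity, only the model with $k_0+1$ species has to be considered. The corresponding ratio is a quotient of two averages with respect to the same Dirichlet distribution. Hölder's inequality sends the numerator to zero, uniformly in the data, and Chebyshev's inequality keeps the denominator away from zero.

## 2. THE MODEL

Let $K$ have distribution $\pi$ on the positive integers. Let the abundances $V_1,V_2,\ldots$ be positive with common density $f$, and let the labels $Z_1,Z_2,\ldots$ have a common diffuse distribution $\alpha$. All these variables are independent under $\mathbb P$, whose expectation is written $\mathbb E$. Put $P_{j,l}=V_j/(V_1+\cdots+V_l)$ for $j\le l$. Given these variables, the observations $X_1,X_2,\ldots$ are independent draws from

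$$\sum_{j=1}^K P_{j,K}\,\delta_{Z_j}.\tag{1}$$

Suppose that $X_1,\ldots,X_n$ contain $K_n$ distinct species, with counts $n_1,\ldots,n_{K_n}$ in order of appearance, and write

$$m_{l,n}=\mathbb E\Big(\prod_{j=1}^{K_n}P_{j,l}^{\,n_j}\Big)\qquad(l\ge K_n),$$

where the counts are held fixed in the expectation. Given $K=l$, the blocks of the observed partition can be assigned to distinct species in $l!/(l-K_n)!$ ways, each having probability $m_{l,n}$ by exchangeability. Given $K$ and the partition, the observed labels are independent draws from $\alpha$, so they carry no information about $K$. Bayes' theorem therefore gives the posterior

$$\pi_n(l)=\mathbb P(K=l\mid X_1,\ldots,X_n)\ \propto\ \pi(l)\,\frac{l!}{(l-K_n)!}\,m_{l,n}\qquad(l\ge K_n),\tag{2}$$

with $\pi_n(l)=0$ for $l<K_n$.

## 3. CONSISTENCY

Under the true distribution $\mathbb P_0$, the observations are independent and identically distributed and take exactly $k_0$ values, with arbitrary positive probabilities. The posterior (2) is called consistent if $\pi_n(k_0)\to1$, $\mathbb P_0$-almost surely.

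For $l\ge2$, let $\Delta_l=\{x\in(0,1)^l:x_1+\cdots+x_l=1\}$, equipped with the measure $\mathrm dx=\mathrm dx_1\cdots\mathrm dx_{l-1}$. The substitution $v=yx$, with $y>0$ and $x\in\Delta_l$, has Jacobian $y^{l-1}$. Hence $(P_{1,l},\ldots,P_{l,l})$ has density

$$g_l(x)=\int_0^\infty y^{l-1}\prod_{j=1}^l f(yx_j)\,\mathrm dy\qquad(x\in\Delta_l).\tag{3}$$

**THEOREM 1.** *Suppose that:*

*a) $\pi(k_0)>0$ and $\mathbb E(K^{k_0})<\infty$;*

*b) for some $M>0$, the density $f$ is positive throughout $(0,M)$ or throughout $(M,\infty)$;*

*c) if $k_0\ge2$, the function $g_{k_0}$ in (3) is finite and continuous on $\Delta_{k_0}$.*

*Then $\pi_n(k_0)\to1$, $\mathbb P_0$-almost surely.*

**COROLLARY 1.** *Under a)–c), if also $\mathbb E(K^{k_0+1})<\infty$, then $\mathbb E(K\mid X_1,\ldots,X_n)\to k_0$, $\mathbb P_0$-almost surely.*

These statements contain Theorem 1 and Corollary 1 of Bissiri et al. (2013). Conditions a) and b) are theirs. Their condition c) requires continuity of $g_l$ for every $l\ge2$, and their condition d), on the marginals of the $g_l$, is not needed here. Both proofs are in the Appendix.

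## 4. GIBBS MODELS AND RATE OF CONVERGENCE

The Gibbs-type priors with parameter $\sigma=-a\in(-\infty,0)$ are the models (1) with gamma abundances of shape $a$ (Gnedin & Pitman, 2006). For these priors $m_{l,n}$ has a closed form. From it, Bissiri et al. (2013, Proposition 1) found that $1-\pi_n(k_0)$ is asymptotic to an explicit positive multiple of $n^{-a}$ when $\pi$ is everywhere positive, with no moment condition. The proof of Theorem 1 gives an upper bound of the same order without a closed form.

**PROPOSITION 1.** *Suppose that a)–c) hold and that, for some $a,c>0$,*

$$\mathbb P(V_1\le v)\le cv^a\quad(v>0),\qquad\int_0^\infty v^{k_0(a+1)-1}f(v)^{k_0}\,\mathrm dv<\infty.\tag{4}$$

*Then $1-\pi_n(k_0)=O(n^{-a})$, $\mathbb P_0$-almost surely.*

The gamma density of shape $a$ satisfies b), c) and (4), so the exponent cannot be improved under these assumptions. Proposition 1 is proved at the end of the Appendix.

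## APPENDIX

Two classical devices are used. One is the use of a Dirichlet density as an approximate identity, as in the kernel estimator of Aitchison & Lauder (1985). The other becomes, on the logarithmic scale, the usual bound on a convolution by Hölder's inequality (Folland, 1999, §8.2).

*Proof of Theorem 1.* Write $k=k_0$. By the strong law of large numbers, $\mathbb P_0$-almost every sample sequence has $K_n=k$ for all large $n$ and $(n_1,\ldots,n_k)/n\to p$, where $p$ lists the true probabilities in order of appearance. Fix such a sequence, and take $n$ large enough that $K_n=k$.

*Step 1: one extra species suffices.* Let $r_n=m_{k+1,n}/m_{k,n}$. Each $P_{j,l}$ decreases in $l$, and hence so does $m_{l,n}$. By (2), for $l>k$,

$$\pi_n(l)\le\frac{\pi_n(l)}{\pi_n(k)}=\frac{\pi(l)}{\pi(k)}\binom lk\frac{m_{l,n}}{m_{k,n}}\le\frac{l^k\pi(l)}{\pi(k)}\,r_n.\tag{A1}$$

Summing over $l>k$ gives $1-\pi_n(k)\le r_n\mathbb E(K^k)/\pi(k)$. By a), it is enough to show that $r_n\to0$.

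*Step 2: two Dirichlet averages.* For $y>0$, let

$$\psi_n(y)=\mathbb E\Big\{\Big(\frac{y}{y+V_{k+1}}\Big)^n\Big\}.$$

This function is increasing in $y$ and bounded by one. Since $V_{k+1}>0$, it tends to zero pointwise as $n\to\infty$. If $k=1$, then $r_n=\mathbb E\{\psi_n(V_1)\}\to0$, so assume from now on that $k\ge2$.

Let $Y=V_1+\cdots+V_k$. We have $P_{j,k+1}=P_{j,k}\,Y/(Y+V_{k+1})$ for $j\le k$, and the counts sum to $n$. Integrating out $V_{k+1}$ gives $m_{k+1,n}=\mathbb E\{\psi_n(Y)\prod_{j=1}^kP_{j,k}^{n_j}\}$. Put $\phi(v)=vf(v)$ and, for $x\in\Delta_k$,

$$G(x)=\int_0^\infty\prod_{j=1}^k\phi(yx_j)\,\frac{\mathrm dy}{y}=x_1\cdots x_k\,g_k(x),\qquad G_n(x)=\int_0^\infty\psi_n(y)\prod_{j=1}^k\phi(yx_j)\,\frac{\mathrm dy}{y}.$$

The substitution $v=yx$ yields

$$m_{k,n}=\int_{\Delta_k}G(x)\prod_{j=1}^kx_j^{n_j-1}\,\mathrm dx,\qquad m_{k+1,n}=\int_{\Delta_k}G_n(x)\prod_{j=1}^kx_j^{n_j-1}\,\mathrm dx.$$

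Therefore, if $\beta_n$ is the Dirichlet distribution with parameters $n_1,\ldots,n_k$,

$$r_n=\int G_n\,\mathrm d\beta_n\Big/\int G\,\mathrm d\beta_n.\tag{A2}$$

*Step 3: the numerator tends to zero.* The norm $\|u\|=\{\int_0^\infty|u(y)|^k\,\mathrm dy/y\}^{1/k}$ is unchanged when $u(y)$ is replaced by $u(ty)$, for $t>0$. In particular, by c),

$$\|\phi\|^k=G(1/k,\ldots,1/k)<\infty.$$

Every $x\in\Delta_k$ has a coordinate $x_i\ge1/k$, and then $\psi_n(y)\le\psi_n(kyx_i)$. With $\phi_n(v)=\psi_n(kv)\phi(v)$, Hölder's inequality for $k$ factors gives

$$G_n(x)\le\int_0^\infty\phi_n(yx_i)\prod_{j\ne i}\phi(yx_j)\,\frac{\mathrm dy}{y}\le\|\phi_n\|\,\|\phi\|^{k-1}.\tag{A3}$$

The right-hand side does not depend on $x$. It tends to zero by dominated convergence, because $0\le\phi_n\le\phi$ and $\phi_n\to0$ pointwise.

*Step 4: the denominator stays away from zero.* By b), the product $\prod_j\phi(yp_j)$ is positive for all small $y$ or for all large $y$, so $G(p)>0$. By c), $G\ge G(p)/2$ on a neighbourhood $U$ of $p$. Under $\beta_n$, the $j$-th coordinate has mean $n_j/n\to p_j$ and variance at most $1/n$, so $\beta_n(U)\to1$ by Chebyshev's inequality. Hence $\liminf_n\int G\,\mathrm d\beta_n\ge G(p)/2>0$, and $r_n\to0$ by (A2) and (A3). □

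*Proof of Corollary 1.* By (A1), almost surely for all large $n$,

$$0\le\mathbb E(K\mid X_1,\ldots,X_n)-k=\sum_{l>k}(l-k)\pi_n(l)\le r_n\,\mathbb E(K^{k+1})/\pi(k),$$

and $r_n\to0$. □

*Proof of Proposition 1.* Since $(1+s)^{-n}=\int_s^\infty n(1+t)^{-n-1}\,\mathrm dt$, Tonelli's theorem and the first condition in (4) give, for $n>a$,

$$\psi_n(y)=\int_0^\infty\frac{n\,\mathbb P(V_1\le yt)}{(1+t)^{n+1}}\,\mathrm dt\le c_ny^a,\qquad c_n=\frac{c\,\Gamma(a+1)\Gamma(n-a)}{\Gamma(n)}=O(n^{-a}).$$

Let $I$ be the integral in (4). If $k=1$, then $r_n=\mathbb E\{\psi_n(V_1)\}\le c_nI$. If $k\ge2$, then $\|\phi_n\|\le c_nk^aI^{1/k}$, so $r_n=O(n^{-a})$ by (A2), (A3) and Step 4. In both cases Step 1 completes the proof. □
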